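# Solving equality constrained integer knapsacks in time $\tilde O(n+a_n^2/F)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $2\le a_1<\dots<a_n$ be integers with greatest common divisor one and Frobenius number $F$. We study the equation $a_1x_1+\dots+a_nx_n=a_0$ in non-negative integers without upper bounds. Aardal and Lenstra exhibited structured instances that have large $F$ and defeat branch-and-bound, yet are easy after a reformulation. We prove that a large $F$ helps for every coefficient vector. Up to polylogarithmic factors, the equation can be solved deterministically in time $n+a_n^2/\max\{a_0,F\}$, and $F$ can be computed exactly in time $n+(a_n^2/F)^{1+o(1)}$. The previous best bounds in terms of $a_n$ were near-linear in $a_n$. Under the Strong Exponential Time Hypothesis, the exponent of $a_n^2/F$ is optimal for both problems. We also give, for each fixed $\varepsilon>0$, a polynomial time algorithm that solves the equation, for every coefficient vector, for all but $a_n^{1+\varepsilon}$ right-hand sides. This number cannot be lowered to $a_n^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

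*AMS Subject classification:* Primary: 90C10. Secondary: 11D07, 68Q25.
*Key words:* Integer knapsack, Frobenius number, Lattice basis reduction, Sparse convolution.

# 1 Introduction

## 1.1 Problem Statement and Summary of Results

Let $\boldsymbol a=(a_1,\dots,a_n)$ be an integer vector with $2\le a_1<\dots<a_n$ and $\gcd(a_1,\dots,a_n)=1$, and let $a_0$ be a positive integer. Our problem is:

$$\text{Find } \boldsymbol x\in\mathbb Z^n_{\ge0}\text{ with }\boldsymbol a\boldsymbol x=a_0,\text{ or report that none exists.}\tag{1}$$

The largest $a_0$ for which there is no solution is the *Frobenius number* $F=F(\boldsymbol a)$. By Brauer (1942), $F<a_n^2$.

Aardal and Lenstra (2002) studied coefficients of the form $\boldsymbol a=M\boldsymbol p+\boldsymbol r$, with $M$ large and $\boldsymbol p,\boldsymbol r$ short. They showed that $F$ is then close to quadratic in $M$. In their experiments such instances were out of reach for branch-and-bound, but the lattice reformulation of Aardal, Hurkens, and Lenstra (2000) solved them almost at once. So, in this family, the feature that makes an instance hard for one method makes it easy for another.

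We show that this is a general law, and we determine its quantitative form. The relevant parameter is

$$V=a_n^2/F .$$

For example, the structured instance `cuww1` of Aardal and Lenstra has $a_n=85569$ and $V<82$. Their random instance `prob11` has $a_n=130204$ and $V>29000$.

In Theorem 8 we solve (1) deterministically, for every $\boldsymbol a$ and $a_0$, in time

$$\tilde O\big(n+a_n^2/\max\{a_0,F\}\big).$$

Here $\tilde O$ hides polylogarithmic factors. The algorithm is given neither $F$ nor a decomposition of $\boldsymbol a$. Compared with the near-linear algorithms known so far, it saves the factor $\max\{a_0,F\}/a_n$, up to logarithms. Thus the ratio $a_0/a_n$, which drives up the size of a branch-and-bound tree, divides the running time.

In Theorem 13 we compute $F$ exactly and deterministically in time

$$\tilde O\big(n+V\,2^{O(\sqrt{\log V})}\big).$$

This needs a different idea, since it involves $a_n$ consecutive right-hand sides and we cannot afford to look at each of them. We prove that the set of feasible right-hand sides has a *boundary* of size only $\tilde O(V)$ in every interval of length $a_n$, and we compute with the boundary alone. Both algorithms are polynomial when $V$ is bounded by a polynomial in the input length.

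We also show that hard right-hand sides are rare for every $\boldsymbol a$. For each fixed $\varepsilon>0$, a polynomial time algorithm based on basis reduction solves (1) for all but $a_n^{1+\varepsilon}$ values of $a_0$. The number $F$ can be found in polynomial time with additive error at most $a_n^{1+\varepsilon}$. These results are in Corollary 3, and $n$ is part of the input in both.

Theorem 14 gives matching conditional lower bounds. Under the Strong Exponential Time Hypothesis (SETH), neither (1) nor the Frobenius problem can be solved in time $n^{O(1)}V^{1-\varepsilon}$. This holds even if $\log F/\log a_n$ is confined to any given open subinterval of $(1,2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither of the two bounds $a_n^{1+\varepsilon}$ can be replaced by $a_n^{1-\varepsilon}$.

The results are asymptotic. We have not optimized the logarithmic factors, and we report no computations.

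## 1.2 Algorithms for the Integer Knapsack Equation

Problem (1) is NP-hard (Lueker (1975)), and so is computing $F$ (Ramírez Alfonsín (1996)). For fixed $n$ both are polynomial, by Lenstra (1983) and Kannan (1992). Both can be solved in time $O(na_1)$ (Böcker and Lipták (2007)). Our bounds are incomparable with these.

Bringmann (2017) solved (1) in time $\tilde O(a_0)$, and Jansen and Rohwedder (2023) in time $\tilde O(a_n)$. Klein (2022) computed $F$ in time $\tilde O(a_n)$; see also Deng, Mao, and Zhong (2023). Under SETH these bounds are essentially optimal as functions of $a_n$ alone. Our algorithms improve on them by a polynomial factor whenever $F\ge a_n^{1+\varepsilon}$.

Faster algorithms were known for right-hand sides so large that a general bound on $F$ guarantees feasibility. See Aliev and Henk (2012), Aggarwal et al. (2024), and Chen, Mao, and Zhang (2025). The last of these finds a solution in expected time $O(n\log a_n)$ when $a_0\ge333\lceil a_n/(n-1)\rceil a_{n-1}$. Theorem 8 covers that range deterministically, up to logarithmic factors, and also the range below it, where instances may be infeasible.

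For 0-1 variables, Bringmann and Wellnitz (2021) proved a conditional lower bound of a similar shape, decreasing with the right-hand side. Almost linear time in $a_n$ has recently been reached for that problem (Jin and Mao (2026)). We do not treat upper bounds on the variables.

Decomposable coefficients were studied further by Krishnamoorthy and Pataki (2009) and by Aardal and Wolsey (2010). Pataki, Tural, and Wong (2010) analyzed lattice reformulations for random coefficients. In contrast, we make no assumption on $\boldsymbol a$.

## 1.3 Notation

We write $q=a_n$ and $\lambda=\lceil\log_2q\rceil+1\ge3$. The notation $\tilde O$ hides factors polynomial in $\log(a_0q)$, or in $\log q$ if there is no right-hand side. Let

$$S=\{\boldsymbol a\boldsymbol x:\boldsymbol x\in\mathbb Z^n_{\ge0}\},\qquad A=\{0,a_1,\dots,a_n\}.$$

For a set $X$, we let $hX$ be the set of sums of $h$ elements of $X$, with repetition, and we let $2\cdot X=\{2x:x\in X\}$. Euclidean length is denoted by $|\cdot|$, and $\|\xi\|$ is the distance from $\xi\in\mathbb R$ to the nearest integer.

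The determinant of a lattice $L$ is $d(L)$. A sublattice is *pure* if it is the intersection of the lattice with a linear subspace. The lattice $L_0=\{\boldsymbol x\in\mathbb Z^n:\boldsymbol a\boldsymbol x=0\}$ has determinant $|\boldsymbol a|$ (Aardal and Lenstra (2002), Theorem 2).

We use the following known results.

* **Fixed dimension** (Lenstra (1983), Kannan (1987), Dadush (2012)). A shortest vector in a rational lattice of rank $k$ can be found deterministically in time $k^{O(k)}$ times a polynomial in the input length. The same bound holds for solving a mixed-integer linear system with $k$ integer variables.
* **Sparse convolution** (Bringmann, Fischer, and Nakos (2022)). Take two non-negative integer vectors whose indices and entries are at most $U$. Their convolution can be computed deterministically in time $N(\log U)^{O(1)}$, where $N$ is the number of its nonzero entries. In particular, a sumset $X+Y$ costs near-linear time in $|X+Y|$. This extends to $\mathbb Z^2$ by encoding $(z,w)$ as $z+U'w$ with $U'$ large.
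* **Kneser's theorem** (Kneser (1953)). If $Y$ is a non-empty subset of a finite abelian group and $H$ is the stabilizer of $jY$, then $|jY|\ge j|Y+H|-(j-1)|H|$.
* **Jacobsthal's function** (Iwaniec (1978)). For an absolute constant $C$, any $\lceil C\log^2q\rceil$ consecutive integers include one that is coprime to $q$.

# 2 The Reformulation and a Mixed-Integer Relaxation

Aardal and Lenstra use a sublattice of $L_0$ of rank $n-2$ that has a short basis. For every $\boldsymbol a$ there is a substitute of rank $n-k$. We find it by one pass of block reduction in the sense of Schnorr (1987). That a small determinant improves basis reduction has been observed before; see Ducas and van Woerden (2021).

**Lemma 1** *Let $1\le k<n$ and $\beta=\sqrt k\,|\boldsymbol a|^{1/k}$. In time $k^{O(k)}$ times a polynomial, one can find a basis $\boldsymbol b_1,\dots,\boldsymbol b_{n-k}$ of a pure sublattice $K\subseteq L_0$ whose Gram–Schmidt vectors have length at most $\beta$.*

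**Proof:** For $1\le j\le n-1$, let $L^{(j)}$ consist of the vectors in $L_0$ supported on the first $j+1$ coordinates. It is pure, has rank $j$, and

$$d(L^{(j)})=\frac{|(a_1,\dots,a_{j+1})|}{\gcd(a_1,\dots,a_{j+1})}\le|\boldsymbol a|.$$

Start with $K_0=\{\boldsymbol 0\}$. For $i=1,\dots,n-k$, suppose that $K_{i-1}$ is a pure sublattice of $L^{(i+k-1)}$ of rank $i-1$. Project $L^{(i+k-1)}$ orthogonally to $K_{i-1}$. The image has rank $k$. Its determinant is at most $|\boldsymbol a|$, because $d(K_{i-1})\ge1$. By Minkowski's theorem, a shortest nonzero vector of the image has length at most $\beta$.

Lift this vector to $\boldsymbol b_i\in L^{(i+k-1)}$, size-reduce it against $\boldsymbol b_1,\dots,\boldsymbol b_{i-1}$, and put $K_i=K_{i-1}+\mathbb Z\boldsymbol b_i$. A shortest vector is primitive, so $K_i$ is pure. Since $|\boldsymbol b_i|\le\sqrt n\,\beta$, all numbers have polynomial length. Take $K=K_{n-k}$. □

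Since $K$ is pure, the Hermite normal form gives a matrix $\boldsymbol P\in\mathbb Z^{k\times n}$ that maps $\mathbb Z^n$ onto $\mathbb Z^k$ with kernel $K$. As $\boldsymbol a$ vanishes on $K$, we have $\boldsymbol a=\boldsymbol M\boldsymbol P$ for an integer row vector $\boldsymbol M$. This is a decomposition of $\boldsymbol a$ into $k$ terms. We relax $S$ to

$$\bar S=\{\boldsymbol a\boldsymbol x:\ \boldsymbol x\in\mathbb R^n_{\ge0},\ \boldsymbol P\boldsymbol x\in\mathbb Z^k\}.$$

This set of integers contains $S$ and is closed under addition. Membership in it is a mixed-integer problem with $k$ integer variables.

**Theorem 2** *There is an algorithm that takes $\boldsymbol a$, $a_0$ and $k\ge1$, runs in time $k^{O(k)}$ times a polynomial, and either solves (1) or answers "undecided". For each $\boldsymbol a$ and $k$ there is an integer $s\le n^3a_n^{1+1/k}$ such that at most $s$ right-hand sides are undecided, and none of them exceeds $F+s$.*

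**Proof:** If $k\ge n$, solve (1) directly. Otherwise let $\rho=\lfloor n^2q^{1/k}\rfloor$ and $s=\rho\sum_ia_i$. Note that $\rho\ge\frac12\sqrt n\,\beta$. We claim that

$$\bar S+s\subseteq S\subseteq\bar S.\tag{2}$$

Let $\boldsymbol x\ge\boldsymbol 0$ with $\boldsymbol P\boldsymbol x$ integral. Choose $\boldsymbol z\in\mathbb Z^n$ with $\boldsymbol P\boldsymbol z=\boldsymbol P\boldsymbol x$. Then $\boldsymbol x-\boldsymbol z$ lies in the span of $K$. By nearest plane rounding (Babai (1986)), we can add a vector of $K$ to $\boldsymbol z$ so that $|\boldsymbol x-\boldsymbol z|\le\frac12\sqrt n\,\beta\le\rho$. Now $\boldsymbol z+\rho\boldsymbol 1$ is a non-negative integer vector with value $\boldsymbol a\boldsymbol x+s$. This proves (2), constructively.

The algorithm reports infeasibility if $a_0\notin\bar S$. If $a_0-s\in\bar S$, it constructs a solution as above. Otherwise $a_0\in\bar S$ and $a_0-s\notin\bar S$, and it answers "undecided". Since $\bar S+s\subseteq\bar S$, each residue class modulo $s$ contains at most one such $a_0$. Finally, $a_0>F+s$ implies $a_0-s\in S\subseteq\bar S$. □

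**Corollary 3** *Fix $\varepsilon>0$. There is a polynomial time algorithm that, for every $\boldsymbol a$, solves (1) for all but at most $a_n^{1+\varepsilon}$ right-hand sides, and answers "undecided" on the others. Moreover, $F$ can be computed in polynomial time with additive error at most $a_n^{1+\varepsilon}$.*

**Proof:** If $n^3>q^{\varepsilon/2}$, then $q$ is polynomial in $n$, and dynamic programming solves both problems exactly. Otherwise take $k=\lceil2/\varepsilon\rceil$. If $k\ge n$, the algorithms for fixed $n$ apply. If $k<n$, Theorem 2 gives the first statement, with $s\le q^{1+\varepsilon}$.

Let $\bar F$ be the largest integer outside $\bar S$. By (2), $\bar F\le F\le\bar F+s$. In fixed dimension, one can count in polynomial time the elements of an integer linear image of the integer points of a rational polytope (Barvinok and Woods (2003)). For $t\ge 0$, the set $\bar S\cap[t,q^2]$ is the image under $\boldsymbol M$ of the integer points of

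$$\{\boldsymbol y\in\boldsymbol P\,\mathbb R^n_{\ge0}:\ t\le\boldsymbol M\boldsymbol y\le q^2\}\subseteq\mathbb R^k.$$

An inequality description of this polytope is found in polynomial time, as $k$ is fixed. Binary search on $t$ now gives $\bar F$. □

# 3 Solving the Knapsack for Every Right-Hand Side

## 3.1 Sparse Solutions

For $m\in S$, the *Apéry set* of $m$ is

$$\operatorname{Ap}(m)=\{b\in S:\ b-m\notin S\}.$$

If $m>0$, it consists of the least element of $S$ in each residue class modulo $m$. For $b\in S$, let $\boldsymbol x(b)$ be the lexicographically smallest solution of $\boldsymbol a\boldsymbol x=b$ in $\mathbb Z^n_{\ge0}$. The following lemma is standard; compare Klein (2022), Lemma 1.

**Lemma 4** *Let $0<m\in S$ and $X_m=\{\boldsymbol x(b):b\in\operatorname{Ap}(m)\}$. If $\boldsymbol x\in X_m$ and $\boldsymbol y$ is an integer vector with $\boldsymbol 0\le\boldsymbol y\le\boldsymbol x$, then $\boldsymbol y\in X_m$. Each vector in $X_m$ has at most $\log_2m$ nonzero entries. Each $b\in S$ has a representation with at most $\lambda$ nonzero entries.*

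**Proof:** If $\boldsymbol a\boldsymbol y-m\in S$, then $\boldsymbol a\boldsymbol x-m\in S$, which is false. If $\boldsymbol y'$ has the same value as $\boldsymbol y$ and is lexicographically smaller, then $\boldsymbol x-\boldsymbol y+\boldsymbol y'$ contradicts the choice of $\boldsymbol x$. So $\boldsymbol y\in X_m$. The second statement follows from $|X_m|=m$. For the third, write $b$ as an element of $\operatorname{Ap}(q)$ plus a multiple of $q$. □

**Lemma 5** *In time $\tilde O(n)$ one can find an integer $g$, coprime to $q$, written as a sum of $\gamma=O(\lambda^3)$ coefficients $a_i$, of which fewer than $\lambda$ are distinct.*

**Proof:** Let $c(g)=\gcd(g^\lambda,q)$. This is the largest divisor of $q$ all of whose prime factors divide $g$. Start with $g=0$.

Suppose that a prime $\pi$ divides $c(g)$, and take $i$ with $\pi\nmid a_i$. Each prime that divides $q$ but not $a_i$ divides $g+ja_i$ for exactly one residue class of $j$. By the Chinese remainder theorem and Iwaniec's bound, some non-negative $j=O(\lambda^2)$ avoids all these classes. A prime that divides both $q$ and $g+ja_i$ then divides $a_i$. So it divides $g$, and it differs from $\pi$. Hence $c(g+ja_i)\le c(g)/2$.

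We find a pair $(i,j)$ with this last property by exhaustive search, and replace $g$ by $g+ja_i$. After at most $\log_2q$ rounds, $c(g)=1$. □

## 3.2 Finding a Decomposition

The lower bound of Aardal and Lenstra on $F$ comes from a vector $\boldsymbol p$ for which all ratios $p_i/a_i$ lie in a short interval. The next result is an algorithmic converse, in the spirit of the flatness theorem. Its loss is polylogarithmic in $q$, however large $n$ is.

**Proposition 6** *Given a rational $\sigma>0$, one can find one of the following in time $\tilde O(n+\sigma q^2)$:*

1. *a rational $\theta$ and a vector $\boldsymbol p\in\mathbb Z^n$, linearly independent of $\boldsymbol a$, with $|p_i-\theta a_i|\le\sigma a_i$ for all $i$;*
2. *a set $I$ of at most $2\lambda$ indices, including $n$, such that the $a_i$ with $i\in I$ have greatest common divisor one and Frobenius number $F_I<2\lambda^3/\sigma$.*

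**Proof:** For a set $I$ of indices, define

$$B(I)=\{\chi\in\mathbb Z/q\mathbb Z:\ \|\chi a_i/q\|\le\sigma a_i/\lambda\text{ for all }i\in I\}.$$

Initially, let $I$ consist of $n$ and the indices used for $g$ in Lemma 5. Each $\chi\in B(I)$ satisfies $\|\chi g/q\|\le\sigma\gamma q$. Since $g$ is invertible modulo $q$, this leaves at most $2\sigma\gamma q^2+1$ explicit candidates. So $B(I)$ can be listed in time $\tilde O(1+\sigma q^2)$.

While $B(I)$ contains some $\chi\ne0$, test whether $\|\chi a_i/q\|\le\sigma a_i$ for all $i$. If the test fails at index $i$, add $i$ to $I$ and update the list. If the test succeeds, take $0<\chi<q$, put $\theta=\chi/q$, and let $p_i$ be an integer nearest to $\theta a_i$. Then $p_n=\theta a_n$. If $\boldsymbol p$ were a multiple of $\boldsymbol a$, all $\theta a_i$ would be integers, which contradicts $\gcd(a_1,\dots,a_n)=1$. So we have outcome 1.

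*Claim:* The test fails fewer than $\lambda$ times.

> Suppose that $\chi_1,\dots,\chi_\lambda$ fail, at the indices $i_1,\dots,i_\lambda$. As $2^\lambda>q$, two different subsets of these residues have the same sum. So $\sum_j\epsilon_j\chi_j=0$ with $\epsilon_j\in\{0,\pm1\}$, not all zero. Let $j$ be the first position with $\epsilon_j\ne0$, and put $i=i_j$. All later $\chi_{j'}$ were chosen after $i$ entered $I$. Therefore
> $$\sigma a_i<\|\chi_ja_i/q\|\le\sum_{j'>j}\|\chi_{j'}a_i/q\|\le(\lambda-1)\sigma a_i/\lambda,$$
> a contradiction.

The claim gives the running time and $|I|\le2\lambda$.

It remains to treat termination with $B(I)=\{0\}$. For $i\in I$ put $H_i=\lceil\lambda/(\sigma a_i)\rceil$. Let the $\xi_i$ be independent, each a sum of $\lambda$ independent uniform variables on $\{0,\dots,H_i-1\}$. For $\chi\ne0$, some $i\in I$ has $\|\chi a_i/q\|>\sigma a_i/\lambda$. The Fourier coefficient of $\sum_{i\in I}a_i\xi_i \bmod q$ at $\chi$ thus has absolute value at most

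$$\big(2H_i\|\chi a_i/q\|\big)^{-\lambda}\le2^{-\lambda}<1/q.$$

By Fourier inversion, every residue modulo $q$ has positive probability. Hence every residue class contains a non-negative combination of the $a_i$, $i\in I$, of value at most $\sum_{i\in I}a_i\lambda(H_i-1)<2\lambda^3/\sigma$. Since $n\in I$, we have outcome 2. □

## 3.3 The Algorithm

Given outcome 1, we add the row $\boldsymbol p$ to the knapsack. The columns then lie in a thin parallelogram, and we apply the halving method of Jansen and Rohwedder (2023) there.

**Lemma 7** *Given $\theta$, $\boldsymbol p$ and $\sigma$ as in outcome 1, problem (1) can be solved in time $\tilde O\big((1+\sigma a_0)(n+\sigma q^2)\big)$.*

**Proof:** The columns $\boldsymbol v_i=(a_i,p_i)$ lie in

$$\Pi=\{(z,w)\in\mathbb R^2:\ |z|\le q,\ |w-\theta z|\le\sigma q\},$$

which is convex, symmetric, and has area $4\sigma q^2$. Two of the columns are linearly independent. The parallelogram they span lies in $2\Pi$ and contains a fundamental domain of $\mathbb Z^2$. Comparing areas, every translate of $h\Pi$ contains at most $4(h+2)^2\sigma q^2$ integer points.

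Every solution of (1) satisfies $|\boldsymbol p\boldsymbol x-\theta a_0|\le\sigma a_0$. We try each of the at most $2\sigma a_0+1$ possible values $t$ of $\boldsymbol p\boldsymbol x$. Put $\boldsymbol y=(a_0,t)$, let $J$ be least with $2^J>a_0$, and let $T'=\lambda\{\boldsymbol 0,\boldsymbol v_1,\dots,\boldsymbol v_n\}\subseteq\lambda\Pi$. Define $Y_J=\{\boldsymbol 0\}$ and

$$Y_j=(2\cdot Y_{j+1}+T')\cap(2^{-j}\boldsymbol y+\lambda\Pi),\qquad j=J-1,\dots,0.$$

All elements of these sets are non-negative integer combinations of the columns.

Conversely, let $\boldsymbol x$ be a solution with at most $\lambda$ nonzero entries, as in Lemma 4, and let $t=\boldsymbol p\boldsymbol x$. Put $\boldsymbol x^{(j)}=\lfloor2^{-j}\boldsymbol x\rfloor$, so that $\boldsymbol x^{(J)}=\boldsymbol 0$. Both $\boldsymbol x^{(j)}-2\boldsymbol x^{(j+1)}$ and $2^{-j}\boldsymbol x-\boldsymbol x^{(j)}$ have at most $\lambda$ nonzero entries, all in $[0,1]$. By downward induction, $\sum_ix^{(j)}_i\boldsymbol v_i\in Y_j$. So (1) is feasible if and only if $\boldsymbol y\in Y_0$ for some $t$.

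Every sumset formed, including those needed to build $T'$, lies in a translate of $3\lambda\Pi$. By sparse convolution, each value of $t$ costs $\tilde O(n+\sigma q^2)$. To recover a solution, undo the sumsets one at a time: scan one summand set and look up the difference in the other. □

The same recursion with the first coordinate alone, and $\Pi=[-q,q]$, solves (1) in time $\tilde O(q)$.

**Theorem 8** *Problem (1) can be solved deterministically in time $\tilde O\big(n+a_n^2/\max\{a_0,F\}\big)$.*

**Proof:** Let $j_0\ge0$ be least with $2^{j_0}a_0\ge q^2$. For $B=2^{j_0}a_0,\ 2^{j_0-1}a_0,\ \dots,\ a_0$, apply Proposition 6 with $\sigma=4\lambda^3/B$. Stop at the first occurrence of outcome 1.

Outcome 2 for a value $B$ shows that $F\le F_I<B/2$. Hence every value $B$ that we reach satisfies $B\ge\max\{a_0,F\}$, and all calls fit in the stated time. If outcome 1 occurs, then $\sigma a_0\le4\lambda^3$, and Lemma 7 finishes the work.

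Otherwise the last call gives a set $I$ with $|I|\le2\lambda$ and $F_I<a_0/2$. The instance is feasible, and we must find a solution. Let $R=a_0/q$. Let $c$ be a constant such that the algorithm of Theorem 2 takes time $k^{ck}$ times a polynomial, and put $C=\max\{12,6c\}$. If $R<\lambda^C$, use the $\tilde O(q)$ algorithm, which is within the bound.

If $R\ge\lambda^C$, apply Theorem 2 to the coefficients indexed by $I$, with $k=\lceil2\log q/\log R\rceil\le\lambda$. Then

$$s\le8\lambda^3q\sqrt R\le qR/2=a_0/2.$$

So $a_0>F_I+s$, and a solution is found in time $\tilde O(k^{ck})$. If $R\ge\sqrt q$, then $k\le4$. If $R<\sqrt q$, then $k\le3\log q/\log R$, and

$$k^{ck}\le q^{3c\log\lambda/\log R}\le\sqrt q\le q/R=q^2/a_0.$$

□

# 4 Computing the Frobenius Number

Let $T=\lambda A$. Splitting a sparse solution into its even part and a 0-1 vector gives, by Lemma 4,

$$S=2\cdot S+T.\tag{3}$$

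We shall apply (3) to intervals of length about $\lambda q$ without listing their elements. In this section, intervals are intervals of integers.

## 4.1 The Boundary of the Set of Feasible Right-Hand Sides

The first lemma uses Kneser's theorem in the manner of Erdős and Graham (1972).

**Lemma 9** *Let $m\in\{a_1,\dots,a_n\}$ and $t\ge q$. Then $|\operatorname{Ap}(m)\cap[0,t]|\le2mt/F$. Moreover, $|hA|\le|S\cap[0,hq]|\le4h^2V$ for all integers $h\ge1$.*

**Proof:** Let $Y$ be the set of residues modulo $m$ of $S\cap[0,t]$. Then $|Y|=|\operatorname{Ap}(m)\cap[0,t]|$. Put $j=\lfloor F/t\rfloor$. If $j=0$, the bound follows from $|Y|\le m$.

If $j\ge1$, then $jY$ misses the residue of $F$, because no element of $S\cap[0,F]$ is congruent to $F$. So the stabilizer $H$ of $jY$ is a proper subgroup. As $Y$ contains $0$ and generates the group, $|Y+H|\ge2|H|$. Kneser's theorem gives

$$m\ge|jY|\ge\tfrac12(j+1)|Y+H|\ge\frac{F}{2t}|Y|.$$

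For the second statement take $m=q$. The set $S\cap[0,hq]$ meets at most $2hV$ residue classes, each in at most $h+1$ points. □

Next we show that an Apéry set cannot concentrate in a short interval.

**Lemma 10** *If $m\in hA$ and $J$ is an interval of at most $h'q$ integers, where $h,h'$ are positive integers, then $|\operatorname{Ap}(m)\cap J|\le8\lambda^2hh'V$.*

**Proof:** We have $\operatorname{Ap}(m+m')\subseteq\operatorname{Ap}(m)\cup(m+\operatorname{Ap}(m'))$. So it suffices to treat $m\in\{a_1,\dots,a_n\}$ and $J=(t-q,t]$. If $t\le2q$, Lemma 9 gives the bound $4V$. Assume $t>2q$.

Let $b\in\operatorname{Ap}(m)\cap J$ and $\boldsymbol x=\boldsymbol x(b)$. Since $b>t/2$, Lemma 4 gives an index $i$ with $a_ix_i\ge t/(2\lambda)$. Let $b$ send a charge $a_i$ to each of the vectors $\boldsymbol x-j\boldsymbol e_i$ with $0\le j<x_i$. In total, $b$ sends at least $t/(2\lambda)$.

Every recipient $\boldsymbol y$ lies in $X_m$ and satisfies $\boldsymbol a\boldsymbol y\le t$. By Lemma 9 there are at most $2mt/F$ recipients. A charge reaches $\boldsymbol y$ along index $i$ only if $y_i>0$, and it comes from a value $\boldsymbol a\boldsymbol y+ja_i\in J$. There are at most $\lceil q/a_i\rceil\le2q/a_i$ such values. So $\boldsymbol y$ receives at most $2q$ along each of at most $\lambda$ indices. Hence

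$$|\operatorname{Ap}(m)\cap J|\cdot\frac t{2\lambda}\le2\lambda q\cdot\frac{2mt}F,$$

and the lemma follows from $m\le q$. □

For $h\ge1$, define the *boundary of width $h$* by

$$\partial_h=\{z\in\mathbb Z:\ z+hA-hA\text{ meets both }S\text{ and }\mathbb Z\setminus S\}.$$

Directly from the definition,

$$\partial_h+(h'A-h'A)\subseteq\partial_{h+h'}.\tag{4}$$

**Lemma 11** *If $J$ is an interval of at most $h'q$ integers, then $|\partial_h\cap J|\le32\lambda^3hh'V$.*

**Proof:** Choose a maximal set $I$ of indices for which the subset sums of the $a_i$, $i\in I$, are distinct. Then $2^{|I|}\le|I|q+1$, which implies $|I|\le2\lambda$. By maximality, each $a_j$ equals $\sum_{i\in I}\epsilon_ia_i$ for some $\epsilon_i\in\{0,\pm1\}$. So $m_0=\sum_{i\in I}a_i$ satisfies $m_0-A\subseteq S$, and therefore $hm_0-hA\subseteq S$.

Let $\alpha,\alpha'\in hA$. Then both $hm_0-(\alpha-\alpha')$ and $hm_0+(\alpha-\alpha')$ belong to $S$. Thus $z+\alpha-\alpha'\in S$ implies $z+hm_0\in S$, and $z+\alpha-\alpha'\notin S$ implies $z-hm_0\notin S$. It follows that

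$$\partial_h+hm_0\subseteq\operatorname{Ap}(2hm_0).$$

Since $2hm_0\in(4h\lambda)A$, Lemma 10 applies. □

The recursion (3) dilates the boundary and adds $T$ to it. We control the result by Ruzsa's covering argument (see Tao and Vu (2006), Section 2.4). Put $\ell=\lceil\sqrt{\log_2(4V)}\rceil$, and let $\gamma$ be as in Lemma 5.

**Lemma 12** *If $J$ is an interval of $O(\lambda q)$ integers and $D\subseteq\partial_\gamma\cap J$, then $|2\cdot D+T|=\tilde O(18^\ell V)$.*

**Proof:** By Lemma 9, $|(3^\ell\lambda)A|\le4\cdot9^\ell\lambda^2V$. So for some $h=3^j\lambda$ with $0\le j<\ell$,

$$\frac{|(3h)A|}{|hA|}\le9(4\lambda^2V)^{1/\ell}\le9\lambda^22^\ell.$$

Choose a maximal set $E\subseteq T$ for which the sets $\tau+2\cdot(hA)$, $\tau\in E$, are pairwise disjoint. These sets lie in $(3h)A$, so $|E|\le9\lambda^22^\ell$. By maximality, $T\subseteq E+2\cdot(hA-hA)$. With (4) we obtain

$$2\cdot D+T\subseteq E+2\cdot(\partial_{\gamma+h}\cap J'),$$

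where $J'$ is $J$ extended by $hq$ on each side. By Lemma 11, $|\partial_{\gamma+h}\cap J'|=\tilde O(h^2V)=\tilde O(9^\ell V)$. □

## 4.2 The Algorithm

Let $f$ be the indicator function of $S$, and write $\nabla_uf(z)=f(z+u)-f(z)$. With $g$ from Lemma 5, put

$$u_1=g\bmod q,\qquad u_2=u_1-q.$$

Both numbers lie in $\gamma A-\gamma A$. So, for $u\in\{u_1,u_2\}$, the support of $\nabla_uf$ is contained in $\partial_\gamma$.

The numbers $w_j=ju_1\bmod q$, for $0\le j<q$, form a walk that visits each point of $[0,q)$ once. The position $j$ of a point $w$ is $wu_1^{-1}\bmod q$. The step taken from $w$ is the unique $u\in\{u_1,u_2\}$ with $0\le w+u<q$. Along this walk, $f$ changes its value rarely, so we can store it by runs of equal values.

**Theorem 13** *The Frobenius number can be computed deterministically in time $\tilde O\big(n+V\,2^{O(\sqrt{\log V})}\big)$, where $V=a_n^2/F$.*

**Proof:** Let $\omega=\lambda+4$ and $W(t)=[t-\omega q,\,t+\omega q]$. A *table at $t$* consists of

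* the list of nonzero values of $\nabla_{u_1}f$ and $\nabla_{u_2}f$ on $W(t)$, and
* a data structure that returns $f(z)$, for any $z\in W(t)$, in time $\tilde O(1)$.

*The table at $0$.* Compute $T$ by repeated sumsets. By (3),

$$S\cap[0,t]=\big(2\cdot(S\cap[0,\lfloor t/2\rfloor])+T\big)\cap[0,t].$$

Starting from $\{0\}$, this gives $S\cap[0,(\omega+1)q]$ in $O(\lambda)$ steps. All sets involved lie in $S\cap[0,O(\lambda q)]$, so they have size $\tilde O(V)$ by Lemma 9. The table at $0$ is read off from the resulting list.

*From the table at $\lfloor t/2\rfloor$ to the table at $t$.* Set $f$ equal to zero at non-integers, and define

$$\phi(z)=\sum_{\tau\in T}f\Big(\frac{z-\tau}2\Big).$$

By (3), $f(z)=1$ if and only if $\phi(z)>0$. For $u\in\{u_1,u_2\}$ we have

$$\phi(z+2u)-\phi(z)=\sum_{\tau\in T}\nabla_uf\Big(\frac{z-\tau}2\Big).\tag{5}$$

Let $W^+$ be $W(t)$ extended by $3q$ on each side. For $z\in W^+$ and $\tau\in T$, the choice of $\omega$ ensures that $(z-\tau)/2$ lies between the endpoints of $W(\lfloor t/2\rfloor)$. The old table therefore gives any single value of $\phi$ on $W^+$ in time $\tilde O(|T|)=\tilde O(V)$.

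It also gives all nonzero values of (5) on $W^+$. Take the positive and the negative part of $\nabla_uf$ on $W(\lfloor t/2\rfloor)$, and dilate their supports by $2$. Convolve each with the indicator of $T$, and subtract. Both convolutions are non-negative and supported on $2\cdot D+T$, where $D=\partial_\gamma\cap W(\lfloor t/2\rfloor)$. By Lemma 12, this takes time $\tilde O(18^\ell V)$.

Now let $c$ be any integer with $[c,c+2q)\subseteq W^+$, and consider the sequence

$$\phi(c+2w_0),\ \phi(c+2w_1),\ \dots,\ \phi(c+2w_{q-1}).$$

We can evaluate its first term. Its nonzero consecutive differences occur among the listed values of (5), and we can compute the position of each. Sorting by position and taking partial sums gives the sequence as a list of runs. Replacing positive values by $1$ gives the run list of $j\mapsto f(c+2w_j)$. The time is again $\tilde O(18^\ell V)$.

Cover $W(t)$ by $O(\lambda)$ progressions $\{c,c+2,\dots,c+2q-2\}$ with $c\in W(t)$. For each of them, compute the run lists belonging to $c$, $c+u_1$ and $c+u_2$. All three are available, since $|u_1|,|u_2|<q$. The lists for $c$ form the new data structure, which answers queries by binary search.

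Merging the lists for $c$ and $c+u$ identifies the ranges of positions $j$ at which $\nabla_uf(c+2w_j)\ne0$. We list these points one by one. They lie in $\partial_\gamma\cap[c,c+2q)$, so by Lemma 11 there are only $\tilde O(V)$ of them. This completes the table at $t$.

*Finding $F$.* For $0\le t\le q^2$, the table at $t$ is obtained from the table at $0$ in $O(\lambda)$ such steps. We have $F<t$ if and only if $f=1$ on $[t,t+q)$. Because the walk visits all of $[0,q)$, this holds if and only if $f(t)=1$ and $\nabla_uf(z)=0$ whenever $u\in\{u_1,u_2\}$ and $z,z+u\in[t,t+q)$. The table decides this condition. Binary search on $t$ gives $F$ in total time $\tilde O(n+18^\ell V)$. □

**Remark 1** The algorithm uses neither $V$ nor the set $E$ of Lemma 12. They enter only the analysis, through the output sizes of the convolutions. Lemma 12 is the only source of a factor that is not polylogarithmic.

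# 5 Lower Bounds

The proof below combines three known devices. These are the reduction from subset sum of Jansen and Rohwedder (2023), the adjoining of a gap as in Ramírez Alfonsín (1996), and the scaling formula of Brauer and Shockley (1962).

**Theorem 14** *Fix $0<\varepsilon<1$.*

1. *Fix $C\ge1$ and $1\le\alpha<\alpha'\le2$, and consider only vectors $\boldsymbol a$ with $a_n^\alpha\le F\le a_n^{\alpha'}$. Under SETH, $F$ cannot be computed in time $O(n^CV^{1-\varepsilon})$. Nor can feasibility of (1) be decided in this time, even if $F/2\le a_0\le F$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm decides feasibility of (1), for every $\boldsymbol a$, for all but $a_n^{1-\varepsilon}$ right-hand sides. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm computes $F$ with additive error at most $a_n^{1-\varepsilon}$.*

**Proof:** Write $\langle\boldsymbol c\rangle$ for the set of non-negative integer combinations of the entries of $\boldsymbol c$.

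*The source problem.* We start from the question whether $t\in\langle\boldsymbol c\rangle$, where $t\ge2$ and $\boldsymbol c$ has $m$ positive entries, all at most $t$. This is NP-complete. Under SETH it cannot be decided in time $O(m^Ct^{1-\eta})$, for any fixed $C$ and $\eta>0$.

To see the latter, recall the theorem of Abboud et al. (2022). Under SETH, for every $\eta>0$ there is a $\delta>0$ such that subset sum with $N$ items and target $t_0$ cannot be solved in time $O(2^{\delta N}t_0^{1-\eta})$. Split the items evenly into $r$ groups, numbered $0,\dots,r-1$, where $r$ is a large constant. Put $B=rt_0+1$ and $U=r2^r$. For each subset sum $z\le t_0$ of group $j$, create the coefficient $z+B(U+2^j)$, and let

$$t=t_0+B(rU+2^r-1).$$

A representation of $t$ must have exactly $r$ terms. Their powers of two must add up to $2^r-1$, so there is one term from each group. The two instances are thus equivalent, with $m=O(2^{N/r})$ and $t=O(t_0)$. Taking $r>C/\delta$ proves the assertion.

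*Controlling the Frobenius number.* Let $\boldsymbol c'$ consist of the numbers $2c_i$, the number $2(t+1)$, the numbers $2(t+1+2^j)$ with $1\le2^j\le t$, and the number $4t+3$. The added numbers exceed $2t$. So $2t\in\langle\boldsymbol c'\rangle$ if and only if $t\in\langle\boldsymbol c\rangle$.

Put $F_0=F(\boldsymbol c')$ and $t^*=16t\lceil\log_2t\rceil$. The odd number $4t+1$ is not representable. Binary expansion of the residues modulo $t+1$ shows that all even numbers from $2(2t+1)(\log_2t+1)$ on are representable. Adding $4t+3$ gives the large odd numbers. Hence $4t<F_0\le t^*$.

Let $\boldsymbol c''$ be $\boldsymbol c'$ with the coefficient $F_0-2t$ adjoined. Since $F_0>4t$, a representation of $F_0$ by $\boldsymbol c''$ must use the new coefficient exactly once. Therefore

$$t\in\langle\boldsymbol c\rangle\iff F(\boldsymbol c'')<F_0.\tag{6}$$

*Scaling.* Let $\hat{\boldsymbol c}$ be $\boldsymbol c'$ or $\boldsymbol c''$, with repeated entries removed. For an integer $d\ge2$, put $q=dt^*+1$ and $\boldsymbol a=(d\hat{\boldsymbol c},q)$. Then $a_n=q$, and $q\in\langle\hat{\boldsymbol c}\rangle$.

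Each integer has a unique form $db+jq$ with $b\in\mathbb Z$ and $0\le j<d$. In any representation of this integer by $\boldsymbol a$, the multiplicity of $q$ is congruent to $j$ modulo $d$. It follows that

$$db+jq\in\langle\boldsymbol a\rangle\iff b\in\langle\hat{\boldsymbol c}\rangle,\qquad\qquad F(\boldsymbol a)=dF(\hat{\boldsymbol c})+(d-1)q.\tag{7}$$

In particular, $(d-1)q\le F(\boldsymbol a)<dq$ and $V\le2t^*+1$.

*Part 1.* Choose a rational $\mu>0$ with $\alpha<1+\mu/(1+\mu)<\alpha'$, and let $d=\lceil t^\mu\rceil$. For large $t$ we have $a_n^\alpha\le F(\boldsymbol a)\le a_n^{\alpha'}$. By (6) and (7), two Frobenius computations decide the source problem. So does one instance of (1), with $\hat{\boldsymbol c}=\boldsymbol c'$ and $a_0=2dt+(d-1)q$, which lies between $F(\boldsymbol a)/2$ and $F(\boldsymbol a)$. Since $n=m+O(\log t)$, either algorithm would decide the source problem in time $O(m^Ct^{1-\varepsilon/2})$.

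*Part 2.* Let $d$ be the least power of two with $d\ge(6t^*)^{1/\varepsilon}$. It has polynomial length, and $a_n^{1-\varepsilon}\le d/3$. For $\hat{\boldsymbol c}=\boldsymbol c'$, all $d$ right-hand sides $2dt+jq$ with $0\le j<d$ are equivalent to the source instance, by (7). A random choice of $j$ is therefore answered correctly with probability at least $2/3$.

Likewise, an approximation of $F(\boldsymbol a)$ with error at most $d/3$ determines $F(\hat{\boldsymbol c})$ by (7). Then (6) decides the source instance. □
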